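\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\F}{\mathbb F}
\newcommand{\fC}{\mathfrak C}
\newcommand{\calS}{\mathcal S}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\sC}{\mathsf{pureState}\mathfrak C}
\newcommand{\sTIME}{\mathsf{pureStateBQTIME}}
\newcommand{\sBQE}{\mathsf{pureStateBQE}}
\newcommand{\sBQP}{\mathsf{pureStateBQP}}
\newcommand{\Learn}{\mathsf{Learn}}
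\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\Decide}{\mathsf{Decide}}
\newcommand{\Find}{\mathsf{Find}}

\title{Faster Quantum State Learning Implies\\ Stronger Circuit Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\fC$ be a class of non-uniform quantum circuits that general circuits simulate with polynomial overhead. Chia, Liang and Song showed that distinguishing the states of $\fC$ from Haar random, in time $2^{n^c}$ and with $2^{n^{0.99}}$ copies, implies either $\mathsf{stateBQE}\not\subset\mathsf{state}\fC$ or a fixed-polynomial lower bound against general circuits. We prove the superpolynomial lower bound outright, with no limit on the number of copies, and for hard states that can be synthesized in time $2^{n^\gamma}$ for any $\gamma>0$.

More generally, the hard states are about as easy to synthesize as the class is to distinguish. For superpolynomial $t$, distinguishers with time $t$ and advantage $1/t$ give pure states that are synthesizable in time $\poly(t)$ and have no polynomial-size $\fC$ circuits. Polynomial-time distinguishers give lower bounds of every fixed polynomial size for states on at most $n$ qubits in $\mathsf{stateBQP}$. This answers their question of whether faster learners give stronger lower bounds. At the other extreme, distinguishing circuits of $s$ gates in time $2^{o(s/\log^2 s)}$ already gives a superlinear lower bound. The separations involve no promise and no advice, and they extend to unitary synthesis with adaptive and inverse queries.
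\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{quantum state tomography} one receives copies of an unknown state and must describe it. Exponentially many copies are needed in general \cite{BM99}, so one usually assumes that the state comes from a restricted circuit class $\fC$. Time-efficient algorithms are known for few such classes. Lower bounds for preparing explicit states are scarce as well. A superpolynomial bound against constant-depth circuits with fanout would give new bounds against $\mathsf{TC}^0$ \cite{Ros24}, and there is a natural proofs barrier for state preparation \cite{LP26}.

Chia, Liang and Song \cite{CLS24} connected the two problems, using the state synthesis classes of Rosenthal and Yuen \cite{RY22}. Suppose that the $n$-qubit states of polynomial-size $\fC$ circuits can be told apart from Haar random states in time $2^{n^c}$, with $2^{n^{0.99}}$ copies and advantage $2^{-n^{0.99}}$. Their main theorem \cite[Theorem 1.2]{CLS24} says that one of two things happens. Either $\sBQE\not\subset\sC$, or for each $k$ some state sequence synthesizable in subexponential time has no general circuits of size $n^k$. What it guarantees against $\fC$ is therefore a bound of fixed polynomial size \cite[Theorem 1.1]{CLS24}.\footnote{Such a bound is informative only when the number of qubits is capped, since $\ket1^{\otimes n^{k+1}}$ needs more than $n^k$ gates. In this paper the hard state with classical input $x$ has at most $|x|$ qubits.} The conclusion also stays the same when the algorithm gets faster. They ask whether a polynomial or quasi-polynomial time algorithm would give more \cite[Section 1.3]{CLS24}.

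We remove the disjunction and the limit on copies, and we answer this question. The \emph{cost} of a distinguisher is the larger of its running time and the inverse of its advantage. It may use as many copies as it has time to read, and it need only succeed for infinitely many $n$. As in the introduction of \cite{CLS24}, we assume that general circuits approximate the states of $\fC$ with polynomial overhead, and state synthesis is to exponentially small error. We need no closure property of $\fC$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:i-main}
Let $t(n)\le 2^n$ be a superpolynomial time bound. Suppose that, for every $b$, the states of $\fC$ circuits of size $n^b$ can be distinguished from Haar random at cost $t(n)$. Then
\[
\sTIME[\poly(t)]\not\subset\sC .
\]
\end{theorem}

The hard sequence depends only on $t$, and not on the class or the distinguisher. In the regime of \cite{CLS24} we obtain the following.

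\begin{theorem}[Informal statement of Corollary~\ref{cor:exp}]\label{thm:i-exp}
Suppose that, for some constant $c$, the states of polynomial-size $\fC$ circuits can be distinguished from Haar random at cost $2^{n^c}$. Then $\sTIME[2^{n^\gamma}]\not\subset\sC$ for every $\gamma>0$. In particular, $\sBQE\not\subset\sC$.

The same holds if these states are pure and can be learned in time $2^{n^c}$, from $m$ copies, with expected fidelity at least $\frac{m+1}{m+2^n}+2^{-n^c}$.
\end{theorem}

The fraction $\frac{m+1}{m+2^n}$ is the best fidelity achievable for arbitrary pure states \cite{BM99}. So an exponentially small gain over generic tomography is enough. For constant fidelity, the learner may use a small constant times $2^n$ copies, where \cite{CLS24} allows $2^{n^{0.99}}$.

For fast algorithms, Theorem~\ref{thm:i-main} turns a quasi-polynomial distinguisher into a lower bound for quasi-polynomial time. Polynomial cost gives more.

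\begin{theorem}[Informal statement of Corollary~\ref{cor:poly}]\label{thm:i-poly}
Suppose that, for every $b$, the states of $\fC$ circuits of size $n^b$ can be distinguished from Haar random at polynomial cost. Then $\sTIME[n^{\omega(1)}]\not\subset\sC$. Moreover, for every $k$, some sequence in $\sBQP$ on at most $n$ qubits has no $\fC$ circuits of size $O(n^k)$, even with inverse-polynomial error.
\end{theorem}

Replacing $n^{\omega(1)}$ by a polynomial, for all classes $\fC$, would separate $\mathsf{BQP}$ from $\mathsf{PSPACE}$ (Remark~\ref{rem:bqp}).

Very slow algorithms also have consequences. Exhaustive search over circuits with $s$ two-qubit gates takes time $2^{O(s\log s)}$, and it is enough to save a polylogarithmic factor in the exponent.

\begin{theorem}[Informal statement of Corollary~\ref{cor:fine}]\label{thm:i-fine}
Let size in $\fC$ count two-qubit gates. Suppose that the states of $\fC$ circuits of size $s(n)$ can be distinguished from Haar random at cost $2^{u}$, where $n\le u=o(s/\log^2s)$. Then some sequence in $\sBQE$ on at most $n$ qubits has no $\fC$ circuits of size $O(n)$. If $u\le s^{1-\Omega(1)}$, the lower bound is $n^{1+\Omega(1)}$.
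\end{theorem}

Appendix~\ref{app:unitary} proves the same statements about distinguishers for unitary synthesis, with adaptive queries to the unitary and its inverse. This strengthens \cite[Theorem 1.4]{CLS24}, which allows $2^{n^{0.99}}$ non-adaptive forward queries and concludes with a disjunction.

\subsection{Proof Techniques}

\subsubsection{The Earlier Win-Win Argument}

Following Arunachalam, Grilo, Gur, Oliveira and Sundaram \cite{AGG21}, the proof in \cite{CLS24} has two cases.
\begin{enumerate}
\item If polynomial space is hard for quantum subexponential time, there is a pseudorandom generator. Its outputs define phase states that fool the distinguisher, and so lie outside $\fC$.
\item Otherwise, subexponential time suffices to diagonalize against circuits of any fixed polynomial size.
\end{enumerate}
Each limitation can be seen here. Phase states imitate Haar random states only up to about $2^{n/2}$ copies. The generator is evaluated by brute force, however fast the distinguisher is. The second case makes no use of the distinguisher and gives only a fixed polynomial.

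\subsubsection{High-Level Proof for Theorem~\ref{thm:i-main}}

Fix one distinguisher of cost $T$ on $n$ qubits, and a target circuit size $h\le T$.

\paragraph{From Distinguishers to Tests on Strings}
A random circuit $V(y)$ of size $\poly(T)$ fools the distinguisher, whatever its number of copies \cite{BHH16}. We turn the distinguisher into a quantum test on the string $y$ that rejects whenever $V(y)\ket{0^n}$ is close to $\fC$. The sign of the advantage may vary from state to state, so the test accepts when the distinguisher behaves \emph{nearly as it does on average}. A continuity argument shows that this happens for a $1/\poly(T)$ fraction of states.

\paragraph{Stopping at the First Failure}
A state that needs more than $h$ gates can be found in space $O(h\log h)$. We express this search as a short sequence of low-degree polynomials, each easy to compute from the one before. We then try to learn the polynomials in order, by using the test to break the Nisan--Wigderson generator built from each one. If this always works, we find the hard state in time $\poly(T)$.

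Otherwise, consider the first polynomial whose generator the test does not break. We can still evaluate it in time $\poly(T)$, because its predecessor has been learned. Some seed of its generator then describes a state far from $\fC$. We place this seed in the classical input $x$ of the synthesis problem. Its length is polynomial in $h$ and $\log T$.

\paragraph{Removing the Promise}
On other inputs $x$ the procedure may output a random circuit, and hence a mixed state. For languages, difficulties of this kind lead to promises or advice \cite{FS04,Vol14}. State synthesis lets us avoid them. If the procedure would apply a gate $G$ with probability $p$, we apply the fractional power $G^p$ instead. Hamiltonian simulation does this to exponential precision without computing $p$. Every input now defines a pure state, and the hard states barely move.

\paragraph{Combining the Cases}
Suppose that all these states had $\fC$ circuits of size $|x|^a$, and take $h=n^{a+1}$. The first outcome is impossible, since it gives a state with $|x|=O(n)$ that needs more than $h$ gates. The second gives a state with $|x|\le h^3$ that escapes the distinguisher. This is also impossible if we start with a distinguisher for size $h^{3a}$.

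\subsection{Related Work}

The closest work is \cite{CLS24}, and we know of no later strengthening of its main theorem. For Boolean functions, lower bounds from learning were developed in \cite{FK09,KKO13,Vol14,OS17} and, for quantum learners, in \cite{AGG21}; see the survey \cite{GNO26}. The Boolean counterpart of Theorem~\ref{thm:i-poly} is due to Volkovich \cite{Vol14}, who showed that efficient PAC learning gives lower bounds for $\mathsf{BPTIME}[n^{\omega(1)}]$ with one bit of advice. A PAC learner can be applied directly to a hard function. A state learner cannot be used in this way, since a circuit preparing the phase state of a function gives no evident way to evaluate the function.

The ingredients of Section~\ref{sec:pseudo} are classical. Learning a downward self-reducible function from a distinguisher is the idea of Impagliazzo and Wigderson \cite{IW01} and Trevisan and Vadhan \cite{TV07}, and the layer-by-layer form follows Chen and Tell \cite{CT21}. The generator and decoder come from \cite{NW94,STV01}. Lu, Oliveira and Santhanam \cite{LOS21} built a generator that is computable in pseudodeterministic polynomial time with one bit of advice and fools fixed-polynomial-time classical tests infinitely often. Theorem~\ref{thm:dichotomy} is a relative of their result for a single quantum test at a single length. We prove it in full because we need its exact parameters. We have not seen Hamiltonian simulation used to remove a promise as in Lemma~\ref{lem:total}.

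Li and Parham \cite{LP26} study a complementary question. They show, under a cryptographic assumption, that classical tests on amplitude lists cannot prove lower bounds against certain shallow circuits. For unitaries, adaptively secure pseudorandom unitaries are now known \cite{MH25}. They offer another route to adaptive queries, as \cite{CLS24} anticipated, but do not by themselves remove the disjunction.

\subsection{Discussion and Open Questions}

\paragraph{All Lengths, and Single States}
As in \cite{CLS24}, our lower bounds hold for infinitely many inputs $x$. Hardness at every large length is open even for Boolean learners \cite[Problem 7.4]{GNO26}. It would also be interesting to obtain a hard state that depends only on $|x|$.

\paragraph{Exponential Lower Bounds}
In Theorem~\ref{thm:winwin} the hardness in one case determines the input length in the other, so the method stops at roughly half-exponential size. Iterated win-win arguments overcome this in other settings \cite{CLO23,RW26}. Applying them here seems to require a canonical choice among the strings that pass a quantum test, which we do not know how to make.

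\paragraph{Constant Error}
Against $\fC$ we rule out error about $1/t^2$. Can a distinguisher that is only guaranteed to work on exact $\fC$ states give hardness of approximation to constant error?

\section{Preliminaries}

Logarithms are base $2$. For a vector, $\|\cdot\|$ is the Euclidean norm, and for a matrix it is the operator norm.

\subsection{Quantum States and Circuits}

We write $\dtr$ for trace distance and use the standard inequalities
\[
\dtr(\ket\psi,\rho)\ge1-\braket{\psi|\rho|\psi},\qquad
\dtr(\ket\psi,\ket\phi)\le\|\ket\psi-\ket\phi\|,\qquad
\dtr(\rho^{\otimes m},\sigma^{\otimes m})\le m\,\dtr(\rho,\sigma).
\]
For channels, $d_\Diamond$ is half the diamond norm of the difference.

Quantum algorithms use the gates $\{\mathsf H,\mathsf T,\mathrm{CNOT}\}$. Over this set, inverses, controlled-$\mathsf H$ and multiply controlled NOT gates have exact circuits with clean ancillas. In lower bounds, an \emph{$h$-gate circuit} applies at most $h$ \emph{arbitrary} two-qubit gates to the all-zeros state and then traces out any ancillas.

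\subsection{State Synthesis Complexity Classes}

We identify a circuit class $\fC$ with the sets $\fC_n[s]$ of $n$-qubit states that it prepares in size at most $s$. Any sets of density matrices that increase with $s$ are allowed.\footnote{One may keep all outputs of the circuits or only the pure ones, provided the same choice is made in the hypothesis and the conclusion. A union over constant depths, such as $\mathsf{QAC}^0_f$, is covered by charging a circuit $(n+\text{size})^{\text{depth}}$.}

\begin{definition}
The class $\fC$ is \emph{polynomially bounded} if, for some constant $a$, every state in $\fC_n[s]$ is within trace distance $0.49$ of the output of an $O((n+s)^a)$-gate circuit. It is \emph{linearly bounded} if one can take $a=1$.
\end{definition}

\begin{definition}[\cite{RY22,CLS24}]
Let $(\ket{\psi_x})_{x\in\bits^*}$ be pure states, with $\ket{\psi_x}$ on $n_x\le\poly(|x|)$ qubits.
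\begin{itemize}
\item The sequence is in $\sTIME[t]_\delta$ if a deterministic machine, given any long enough $x$, prints in time $O(t(|x|))$ a circuit whose output is within $\delta(|x|)$ of $\ket{\psi_x}$.
\item It is in $\sC[s]_\delta$ if, for all long enough $x$, the state $\ket{\psi_x}$ is within $\delta(|x|)$ of a state in $\fC_{n_x}[O(s(|x|))]$.
\end{itemize}
The classes $\sBQP_\delta$, $\sBQE_\delta$ and $\sC_\delta$ are the unions over $t=\poly(n)$, $t=2^{O(n)}$ and $s=\poly(n)$, respectively. When $\fC$ consists of all circuits we write $\mathsf{pureStateBQP/poly}_\delta$. The subscript $\exp$ denotes the intersection over $\delta=e^{-p}$ for all polynomials $p$.
\end{definition}

\subsection{Tools}

\begin{fact}[Random circuits are designs {\cite[Corollary 7 and Lemma 3]{BHH16}}]\label{fact:design}
For $n\ge2$ and $m,j\ge1$ there is a map $y\mapsto V(y)$, computable in time $\poly(n,m,j)$, from strings of length $\poly(n,m,j)$ to ancilla-free $n$-qubit circuits over $\{\mathsf H,\mathsf T,\mathrm{CNOT}\}$, with the following property. For every monomial of degree $m$ in the entries of a unitary and degree $m$ in their conjugates, the expectation at $V(y)$ for uniform $y$ is within $2^{-j}$ of the Haar expectation.
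\end{fact}

To obtain this form from \cite{BHH16}, view the gates as two-qubit gates, rescale them by roots of unity to have determinant one, add their inverses, and sample the random circuit with fair coins up to total variation distance $2^{-j-2}$. No upper bound on $m$ in terms of $n$ is required.

A circuit $W$ \emph{block-encodes} $X$ if $(\bra{0\cdots0}\otimes I)W(\ket{0\cdots0}\otimes I)=X$.

\begin{fact}[Hamiltonian simulation \cite{LC19,GSLW19}, with the Solovay--Kitaev theorem]\label{fact:sim}
Given $j$, an angle $\phi\in\{\pi/4,\pi\}$, and a circuit $W$ that block-encodes a Hermitian $X$, one can print in time $\poly(|W|,j)$ a circuit that implements $e^{i\phi X}$ to within $2^{-j}$ in $d_\Diamond$.
\end{fact}

\begin{fact}[List decoding \cite{Sud97,STV01}]\label{fact:sudan}
Let $S\subseteq\F_q^2$ have at most $K$ points, let $\Delta\ge1$, and let $g>\sqrt{2\Delta K}$. At most $2K/g$ univariate polynomials of degree at most $\Delta$ pass through $g$ or more points of $S$. They can all be found in time $\poly(K,q)$.
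\end{fact}

\section{Pseudorandomness}\label{sec:pseudo}

We show that a quantum test on strings can be used either to speed up a space-bounded computation, or to compute from a short description a string that passes the test.

\begin{definition}
Let $R\ge2$ be a power of two. An \emph{$R$-test} is a quantum circuit $A$ with at most $R$ gates that receives $y\in\bits^R$ in the computational basis and accepts with some probability $a(y)$. A string $y$ is \emph{typical} if $a(y)>\E_{y'}a(y')-1/R$, where $y'$ is uniform.
\end{definition}

The algorithms of this section are classical except that they run $A$ on classical inputs. They make no assumption that $a(y)$ is close to $0$ or $1$.

\subsection{Learning a Polynomial from a Test}

Fix $v,\Delta\ge1$. Let $q=2^e$ be the least power of two with $q\ge10^5\Delta R^8$, and identify $\F=\F_q$ with $\bits^e$. Put $\kappa=(v+1)e$ and $\lambda=\lceil\kappa/\log R\rceil$.

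In time $\poly(R,\kappa)$ we can compute sets $S_1,\dots,S_R\subseteq[\kappa]\times[\lambda]$ of size $\kappa$ with $2^{|S_i\cap S_j|}\le R^4$ for all $i\ne j$. Indeed, if the $S_i$ are the graphs of independent random functions $[\kappa]\to[\lambda]$, then
\[
\E\sum_{i<j}2^{|S_i\cap S_j|}\le R^2(1+1/\lambda)^\kappa\le R^2\exp(\log R)\le R^4,
\]
and the method of conditional expectations applies.

For a polynomial $P:\F^v\to\F$, define $f:\bits^\kappa\to\bits$ by $f(z,r)=\langle P(z),r\rangle \bmod 2$, where $z\in\F^v$ and $r\in\bits^e$. The Nisan--Wigderson generator \cite{NW94} of $P$ is
\[
G_P(\sigma)=\bigl(f(\sigma|_{S_1}),\dots,f(\sigma|_{S_R})\bigr),\qquad\sigma\in\bits^{\kappa\lambda}.
\]

\begin{lemma}\label{lem:learn}
For $\zeta\in(0,1/2)$ there are quantum algorithms $\Learn$ and $\Eval$ that take an $R$-test $A$ as input and always run in time $\poly(R,v,\Delta,\log(1/\zeta))$. The algorithm $\Learn$ makes classical queries to $P$, and $\Eval$ makes none. Suppose that $P$ has total degree at most $\Delta$ and that no output of $G_P$ is typical. Then, with probability at least $1-\zeta$, $\Learn$ outputs a string $C$ such that
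\[
\Pr[\Eval(C,z)=P(z)]\ge1-\zeta\qquad\text{for every }z\in\F^v .
\]
\end{lemma}

\begin{proof}
We follow \cite{NW94,STV01}. Let $\theta=R^{-2}$.

\emph{Step 1: a weak predictor.}
For uniform $\sigma$ and uniform bits $b_1,\dots,b_R$, let $Y_i$ consist of the first $i$ bits of $G_P(\sigma)$ followed by $b_{i+1},\dots,b_R$. By assumption, $\E a(Y_0)-\E a(Y_R)\ge1/R$.

Choose uniformly an index $i\in[R]$, the bits of $\sigma$ outside $S_i$, and the bits $b_i,\dots,b_R$. For each $j<i$, query $P$ to tabulate $f(\sigma|_{S_j})$ as a function of $\sigma|_{S_i\cap S_j}$. Each table has at most $R^4$ entries. Let $g$ denote all this data. From $g$ and a value $(z,r)$ for $\sigma|_{S_i}$ we can form $Y_{i-1}$ without further queries. Run $A$ on it, and output $(-1)^{b_i}$ if $A$ rejects and $-(-1)^{b_i}$ if $A$ accepts. Let $\mu_g(z,r)\in[-1,1]$ be the mean output, and put
\[
c_g(z,\alpha)=\E_r\bigl[\mu_g(z,r)(-1)^{\langle\alpha,r\rangle}\bigr]\qquad(\alpha\in\F).
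\]
Conditioned on $b_i=f(z,r)$, the string $Y_{i-1}$ is distributed as $Y_i$. Hence
\[
\E_{g,z}c_g(z,P(z))=-2\E\bigl[(-1)^{b_i+f(z,r)}a(Y_{i-1})\bigr]=2\E_i\bigl[\E a(Y_{i-1})-\E a(Y_i)\bigr]\ge2\theta .
\]
So, with probability at least $\theta$ over $g$, we have $\E_zc_g(z,P(z))\ge\theta$. Fix such a $g$ in Steps 2 and 3. Call $z$ \emph{heavy} if $c_g(z,P(z))\ge\theta/2$. At least a $\theta/2$ fraction of points are heavy.

\emph{Step 2: short lists.}
By Parseval's identity, $\Lambda^+(z)=\{\alpha:c_g(z,\alpha)\ge\theta/4\}$ has at most $16/\theta^2$ elements. Estimate all $q$ numbers $c_g(z,\alpha)$ to within $\theta/10$ by sampling, and let $\Lambda(z)$ contain those $\alpha$ whose estimate is at least $3\theta/8$. With enough samples, the following holds except with probability $1/(1000q)$: the list $\Lambda(z)$ is contained in $\Lambda^+(z)$, and it contains $P(z)$ if $z$ is heavy.

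\emph{Step 3: decoding most points.}
Given also $z_0\in\F^v$ and $P(z_0)$, define $\Guess(z)$ as follows. Compute the lists at the points $z+\xi(z_0-z)$ for $\xi\in\F$, and output $0$ if any list is longer than $16/\theta^2$. Find all polynomials $Q$ of degree at most $\Delta$ such that $Q(\xi)$ is in the list for $\xi$, for at least $\theta q/4$ values of $\xi$. Fact~\ref{fact:sudan} applies with $K=16q/\theta^2$, because $q>512\Delta/\theta^4$. If exactly one such $Q$ has $Q(1)=P(z_0)$, output $Q(0)$. Otherwise output $0$.

Let $z$ and $z_0$ be uniform and independent. The output is $P(z)$ unless one of three events occurs.
\begin{itemize}
\item Some list violates the guarantee of Step 2. This has probability at most $0.001$.
\item Fewer than $\theta q/4$ values of $\xi$ give a heavy point. The $q$ points are uniform and pairwise independent, so Chebyshev's inequality bounds the probability by $8/(\theta q)\le0.001$.
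\item The lists are valid, but a wrong polynomial passes the check at $z_0$. Write $z_0=z+\xi_0w$, with $w\in\F^v$ and $\xi_0\in\F\setminus\{0\}$ uniform. Consider the polynomials $Q'$ of degree at most $\Delta$ with $Q'(\xi)\in\Lambda^+(z+\xi w)$ for at least $\theta q/4$ values of $\xi$. This set does not depend on $\xi_0$, and it has at most $128/\theta^3$ members by Fact~\ref{fact:sudan}. Every polynomial found by $\Guess$ has the form $Q'(\xi_0\xi)$. A member other than $P(z+\xi w)$ agrees with that polynomial at $\xi_0$ with probability at most $\Delta/(q-1)$. The total is at most $128\Delta/(\theta^3(q-1))\le0.001$.
\end{itemize}
By Markov's inequality, for at least half of all $z_0$ the procedure $\Guess$ errs with probability at most $0.01$ on uniform $z$.

\emph{Step 4: the algorithms.}
$\Learn$ draws $O(\theta^{-1}\log(1/\zeta))$ independent candidates $C=(g,z_0,P(z_0))$. It estimates the error rate of each to within $0.01$, by comparing $\Guess$ with $P$ at random points, and outputs the best. With probability at least $1-\zeta$, the chosen candidate has error rate at most $0.03$.

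$\Eval(C,z)$ picks a uniform $w$ and runs $\Guess$ at $z+\xi w$ for every $\xi\ne0$. Each of these points is uniform, so with probability at least $0.88$ at most a quarter of the answers are wrong. In that case unique Reed--Solomon decoding recovers $P(z+\xi w)$, and hence $P(z)$. The algorithm returns the most frequent result among $O(\log(1/\zeta))$ repetitions.
\end{proof}

\subsection{Short Descriptions or Fast Simulation}

Fix a language $L\in\mathsf{DSPACE}[O(k)]$, where $k$ is the input length. The next lemma is the usual arithmetization of repeated squaring, in the spirit of \cite{TV07}.

\begin{lemma}\label{lem:tower}
Let $k\le R$. There are $\Delta=O(R^2)$, $v=O(1+k/\log R)$, $J=O(R^2)$, and polynomials $P_0,\dots,P_J:\F^v\to\F$ of total degree at most $\Delta$, over the field defined above, such that each of the following takes deterministic time $\poly(R)$:
\begin{itemize}
\item evaluating $P_0$;
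\item evaluating $P_j$, given $j\ge1$ and oracle access to $P_{j-1}$;
\item deciding $L$ on an input of length $k$, given oracle access to $P_J$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a one-tape machine for $L$ that uses $O(k)$ cells and has a unique accepting configuration, which it never leaves. Encode each cell, together with the machine's state if the head is there, in $O(1)$ bits. After padding, configurations have $K=d\log R=O(k+\log R)$ bits for an integer $d$. One step is a map $F:\bits^K\to\bits^K$ in which each output bit $F_i$ depends on $O(1)$ input bits. An input is accepted exactly when $F^{2^K}$ takes its initial configuration to the accepting one.

Fix a set $\Sigma\subseteq\F$ of size $R$ and identify it with $\bits^{\log R}$, so that configurations are points of $\Sigma^d$. By interpolation, the $i$th bit of $\alpha\in\Sigma^d$ is a polynomial $\alpha^{(i)}$ of degree less than $R$ in one coordinate of $\alpha$. Let $\widehat F_i$ be the multilinear extension of $F_i$. For $\alpha,\beta\in\F^d$ define
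\[
B_0(\alpha,\beta)=\prod_{i=1}^K\Bigl(1+\beta^{(i)}+\widehat F_i\bigl(\alpha^{(1)},\dots,\alpha^{(K)}\bigr)\Bigr),\qquad
B_{j+1}(\alpha,\beta)=\sum_{\gamma\in\Sigma^d}B_j(\alpha,\gamma)B_j(\gamma,\beta).
\]
The field has characteristic two and $F$ is a function. So, by induction, $B_j$ restricted to $\Sigma^d\times\Sigma^d$ is the indicator of $F^{2^j}(\alpha)=\beta$. The polynomial $B_0$ has total degree at most $\Delta_0=O(KR)$. The recursion increases neither the degree in $\alpha$ nor the degree in $\beta$, so both stay at most $\Delta_0$.

For $0\le j<K$ and $0\le i\le d$, define on $\F^{3d}$ the partial sum
\[
Q_{j,i}(\alpha,\beta,\gamma)=\sum_{\gamma_{i+1},\dots,\gamma_d\in\Sigma}B_j(\alpha,\gamma)B_j(\gamma,\beta),
\]
which ignores its last $d-i$ variables and has total degree at most $\Delta=4\Delta_0$. A value of $Q_{j,d}$ is a product of two values of $B_j$. A value of $Q_{j,i-1}$ is a sum of $R$ values of $Q_{j,i}$. Finally, $Q_{j,0}=B_{j+1}$. The required sequence is $B_0,Q_{0,d},\dots,Q_{0,0},Q_{1,d},\dots,Q_{K-1,0}=B_K$.
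\end{proof}

\begin{theorem}\label{thm:dichotomy}
There are quantum algorithms $\Decide$ and $\Find$, always running in time $\poly(R)$, such that for every $R$-test $A$ and every $k\le R$ at least one of the following holds.
\begin{enumerate}[label=\rm(\roman*)]
\item For every $u\in\bits^k$, $\Decide(A,u)$ decides whether $u\in L$ with probability at least $2/3$.
\item There are a string $w$ of length $O(k^2/\log R+\log R)$ and a typical string $y$ such that $\Find(A,k,w)=y$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build evaluators $E_0,E_1,\dots$ for the polynomials of Lemma~\ref{lem:tower}. The evaluator $E_0$ computes $P_0$ directly. Given $E_j$, run $\Learn$ once, with its queries answered by $E_j$, and store the resulting string $C_j$. The evaluator $E_{j+1}$ runs the reduction from $P_{j+1}$ to $P_j$ and answers its queries with $\Eval(C_j,\cdot)$.

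Since $E_{j+1}$ does not call $E_j$, running times do not compound. Every evaluator, and the whole construction, takes time $\poly(R,\log(1/\zeta))$. Take $\zeta=2^{-cR}$ with $c$ a large constant, so that a union bound over all calls to $\Learn$ and $\Eval$ below costs at most $1/3$.

$\Decide$ builds $E_J$ and uses it to decide its input. On input $w=(j,\sigma)$, $\Find$ builds $E_j$ and uses it to compute $G_{P_j}(\sigma)$. On malformed $w$ it outputs $0^R$.

If none of $G_{P_0},\dots,G_{P_{j-1}}$ has a typical output, then by Lemma~\ref{lem:learn} and induction all calls to $E_0,\dots,E_j$ are answered correctly with probability at least $2/3$. So (i) holds if no generator $G_{P_j}$ has a typical output. Otherwise let $j$ be least such that some $y=G_{P_j}(\sigma)$ is typical. Then $\Find(A,k,(j,\sigma))=y$ with probability at least $2/3$. Since $\log q=O(\log R)$, we have $\kappa=O(k+\log R)$, and therefore $|w|=O(\log J)+\kappa\lambda=O(k^2/\log R+\log R)$.
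\end{proof}

\section{Quantum State Learning}\label{sec:learning}

We now convert learners to distinguishers, and distinguishers to tests. Fix an efficient universal Turing machine.

\begin{definition}\label{def:dist}
A set $\calS$ of $n$-qubit states is \emph{$(\ell,T)$-distinguishable} if some program of length at most $\ell$ prints, within $T$ steps, a circuit $D$ acting on $m\le T$ copies of an $n$-qubit state, whose acceptance probability $p_D$ satisfies
\[
\Bigl|p_D(\rho)-\E_{\ket\psi\sim\mathrm{Haar}}p_D(\ket\psi)\Bigr|\ge\frac1T\qquad\text{for every }\rho\in\calS .
\]
We say that $\fC[s]$ is \emph{distinguishable at cost $T$} if $\fC_n[s(n)]$ is $(n,T(n))$-distinguishable for infinitely many $n$.
\end{definition}

The condition only gets weaker as $\ell$ and $T$ grow. A uniform distinguisher in the sense of \cite{CLS24}, with time $\tau\ge n$ and advantage $1/\tau$, has cost $\poly(\tau)$.

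The next lemma is the SWAP test reduction of \cite[Lemma 4.5]{CLS24}, with the exact threshold retained.

\begin{lemma}\label{lem:swap}
Suppose that the states in $\fC_n[s]$ are pure. Suppose also that a uniform algorithm, given $m$ copies of any $\ket\psi\in\fC_n[s]$, outputs in time $\tau\ge n$ the description of a circuit preparing a state $\widehat\rho$ with
\[
\E\braket{\psi|\widehat\rho|\psi}\ge\frac{m+1}{m+2^n}+\eps .
\]
Then $\fC[s]$ is distinguishable at cost $\poly(\tau/\eps)$.
\end{lemma}

\begin{proof}
Run the learner, prepare $\widehat\rho$ (or $\ket{0^n}$ if the description is malformed), and apply a SWAP test with one more copy. This accepts with probability $\frac12+\frac12\E\braket{\psi|\widehat\rho|\psi}$. For Haar random $\ket\psi$, every estimate made by measuring $m$ copies has expected fidelity at most $\frac{m+1}{m+2^n}$ \cite{BM99}. So the advantage is at least $\eps/2$.
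\end{proof}

In Definition~\ref{def:dist}, some states of $\calS$ may lie above the Haar average and others below it. Moreover, $p_D$ need not concentrate to within $1/T$ of its average. The following weaker property is all we need.

\begin{lemma}\label{lem:level}
Let $T\ge1$. Let $p$ map the $n$-qubit unitaries to $[0,1]$ and satisfy $|p(U)-p(V)|\le T\|U-V\|$. If $\bar p$ is its Haar average, then
\[
\Pr_{U\sim\mathrm{Haar}}\Bigl[|p(U)-\bar p|\le\frac1{4T}\Bigr]\ge(8T)^{-4}.
\]
\end{lemma}

\begin{proof}
Put $\beta=1/(8T)$. Since $p$ takes values in $[0,1]$, each of the events $p\ge\bar p-\beta$ and $p\le\bar p+\beta$ has probability at least $\beta$.

Let $U$ and $W$ be independent and Haar random. Write $W=e^{iK}$ using the principal logarithm, so that $\|K\|\le\pi$, and let $U_\tau=Ue^{i\tau K}$ for $\tau\in[0,1]$. Each $U_\tau$ is Haar random, and the endpoints $U_0,U_1$ are independent. So, with probability at least $\beta^2$, we have $p(U_0)\ge\bar p-\beta$ and $p(U_1)\le\bar p+\beta$. By continuity, some $\tau$ then has $|p(U_\tau)-\bar p|\le\beta$.

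The function $\tau\mapsto p(U_\tau)$ is $\pi T$-Lipschitz. On this event, therefore, $|p(U_\tau)-\bar p|\le2\beta$ throughout a subinterval of $[0,1]$ of length $\beta/(\pi T)\ge\beta^2$. Averaging over uniform $\tau$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:test}
Let $2\le n\le T$, let $D$ be a circuit of size at most $T$ acting on at most $T$ copies of an $n$-qubit state, and let $\nu\in\{0,\dots,16T\}$. From these data one can compute, in time $\poly(T)$, an $R$-test $A$ with $T^2\le R\le\poly(T)$, together with a $\poly(T)$-time map $y\mapsto V(y)$ from $\bits^R$ to ancilla-free $n$-qubit circuits with at most $R$ gates.

If $D$ distinguishes $\calS$ as in Definition~\ref{def:dist}, then for some choice of $\nu$ every typical $y$ satisfies
\[
\dtr\bigl(V(y)\ket{0^n},\rho\bigr)>\frac1{4T^2}\qquad\text{for all }\rho\in\calS .
\]
\end{lemma}

\begin{proof}
Let $\eta=(8T)^{-4}$. Let $D'$ run $D$ on fresh copies $O(T^2\log T)$ times, so that the frequency of acceptance is within $1/(8T)$ of $p_D$ except with probability $\eta/8$. Then $D'$ accepts if the frequency is within $1/(2T)$ of $\nu/(16T)$. Say that $D'$ uses $m'$ copies in total.

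The acceptance probability of $D'$ on $U\ket{0^n}$ is a sum of $2^{2nm'}$ monomials as in Fact~\ref{fact:design}, with coefficients of modulus at most $1$. Take $V$ from that fact, with degree $m'$ and $j=2nm'+\lceil\log(8/\eta)\rceil$. Replacing a Haar random $U$ by $V(y)$ then changes the acceptance probability by at most $\eta/8$. The test $A$ computes $V(y)$ and runs $D'$ on copies of $V(y)\ket{0^n}$. Let $R=\poly(T)$ be a power of two that is at least $2/\eta$ and bounds the sizes of $A$, $y$ and $V(y)$. Pad $y$ with unused bits to length $R$.

Now let $\bar p$ be the Haar average of $p_D$, and choose $\nu$ with $|\nu/(16T)-\bar p|\le1/(16T)$. For a pure state $\ket\psi$:
\begin{itemize}
\item if $|p_D(\ket\psi)-\bar p|\le1/(4T)$, then $D'$ accepts with probability at least $1-\eta/8$;
\item if $|p_D(\ket\psi)-\bar p|\ge3/(4T)$, then $D'$ accepts with probability at most $\eta/8$.
\end{itemize}
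We have $|p_D(\rho)-p_D(\sigma)|\le T\,\dtr(\rho,\sigma)$, so Lemma~\ref{lem:level} applies to $U\mapsto p_D(U\ket{0^n})$. Thus $D'$ accepts a Haar random state with probability at least $7\eta/8$, and $\E_ya(y)\ge3\eta/4$. A typical $y$ therefore has $a(y)>\eta/4$. On the other hand, if $V(y)\ket{0^n}$ is within $1/(4T^2)$ of a state of $\calS$, the second case applies and $a(y)\le\eta/8$.
\end{proof}

\section{Quantum State Diagonalization in Nearly Linear Space}

Hard states are found in polynomial space in \cite[Section 5]{CLS24}. For Theorem~\ref{thm:i-fine} we need the space to be nearly linear in the circuit size. When $k$ is a power of two and $f\in\bits^k$, write $\ket f=k^{-1/2}\sum_u(-1)^{f(u)}\ket u$ for the phase state of $f$ on $\log k$ qubits.

\begin{lemma}\label{lem:diag}
There is a constant $c_0$ with the following property. For $h\ge2$, let $k=k(h)$ be the least power of two that is at least $c_0h\log h$. A deterministic algorithm, given $h$ and using space $O(k)$, outputs a string $f_h\in\bits^k$ such that $\ket{f_h}$ is at trace distance at least $0.95$ from the output of every $h$-gate circuit.
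\end{lemma}

\begin{proof}
We first show that, for a fixed density matrix $\rho$ and uniform $f$,
\begin{equation}\label{eq:tail}
\Pr\bigl[\braket{f|\rho|f}>1/25\bigr]\le\sqrt2\,e^{-k/100}.
\end{equation}
Let $\phi$ be a real unit vector and $X=\sum_u(-1)^{f(u)}\phi_u$, so that $\E e^{sX}\le e^{s^2/2}$ for real $s$. With $Z$ an independent standard Gaussian,
\[
\E e^{X^2/4}=\E e^{ZX/\sqrt2}\le\E e^{Z^2/4}=\sqrt2 .
\]
Since $\ket f$ is real, we may replace $\rho$ by its entrywise real part, which is a density matrix with real eigenvectors. Then $k\braket{f|\rho|f}$ is a convex combination of variables $X^2$ as above. Jensen's and Markov's inequalities give \eqref{eq:tail}.

An $h$-gate circuit may be assumed to act on $\log k+2h$ qubits, with its output on the first $\log k$. Let $b=\lceil\log h\rceil+12$. A \emph{rounded circuit} is a list of $h$ matrices of size $4\times4$, each assigned to a pair of these qubits, whose entries have real and imaginary parts in $[-1,1]\cap2^{-b}\mathbb Z$. Applied to the all-zeros vector, it gives a vector $\ket{\tilde v}$ that need not be normalized. The logarithm of the number of rounded circuits is $O(h\log h+h\log\log k)$, which is less than $k/100-1$ if $c_0$ is large. By \eqref{eq:tail} and a union bound, some $f$ satisfies
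\begin{equation}\label{eq:check}
25\,\bigl\|(\bra f\otimes I)\ket{\tilde v}\bigr\|^2\le\bigl\|\ket{\tilde v}\bigr\|^2\qquad\text{for every rounded circuit.}
\end{equation}
Let $f_h$ be the lexicographically first such $f$.

Both $f$ and a rounded circuit fit in $O(k)$ bits. An entry of $\ket{\tilde v}$ is a sum over at most $4^h$ computation paths of products of $h$ matrix entries, so it can be computed exactly in space $O(hb)=O(k)$. Both sides of \eqref{eq:check} are obtained from these entries by nested sums with $O(k)$-bit counters. Hence $f_h$ can be found in space $O(k)$.

Finally, rounding changes each gate of a true circuit by at most $4\cdot2^{-b}\le2^{-10}/h$ in operator norm. It changes the final vector by at most $(1+2^{-10}/h)^h-1<0.001$, and by less than $0.002$ after normalization. So the output $\rho$ of the true circuit has $\braket{f_h|\rho|f_h}\le0.042$, and $\dtr(\ket{f_h},\rho)\ge0.95$.
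\end{proof}

From now on, $L$ is the set of encodings of pairs $(h,u)$, padded to length $k(h)$, for which $f_h(u)=1$. By the lemma, $L$ is decidable in linear space.

\section{Circuit Lower Bounds from Learning}

\subsection{Synthesis Without a Promise}

A \emph{template} is a list $(Z_i,\phi_i)_{i\le J}$. Each $\phi_i$ lies in $\{\pi/4,\pi\}$, and each $Z_i$ is a Hermitian unitary on a common register, given by an exact circuit with clean ancillas for controlled-$Z_i$. Put $\Pi_i=(I-Z_i)/2$ and
\[
U(p)=e^{\mathrm i\phi_Jp_J\Pi_J}\cdots e^{\mathrm i\phi_1p_1\Pi_1}\qquad\text{for }p\in[0,1]^J .
\]
A factor with $p_i=0$ is the identity. A factor with $p_i=1$ equals $Z_i$ if $\phi_i=\pi$, and it is a $\mathsf T$ gate if $\phi_i=\pi/4$ and $Z_i$ is a Pauli $Z$. So a string in $\bits^J$ selects a subcircuit of the template.

\begin{lemma}\label{lem:total}
Consider a template, an integer $r\ge1$, and a quantum circuit $B$ with no input and $J$ measured output bits. To these data one can assign a unitary $U$ on the template's register such that:
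\begin{enumerate}[label=\rm(\roman*)]
\item for every $j$, a circuit implementing $U$ to within $2^{-j}$ in $d_\Diamond$ can be printed in time polynomial in $j$, $r$ and the sizes of $B$ and the template;
\item if $B$ outputs some string $z$ with probability at least $2/3$, then $\|U-U(z)\|\le2^{-r}$.
\end{enumerate}
\end{lemma}

Note that $U$ does not depend on $j$, and that (i) assumes nothing about the output of $B$.

\begin{proof}
Let $p_i$ be the exact probability that the majority of the $i$th output bit, over $O(r+\log J)$ independent runs of $B$, equals $1$. Set $U=U(p)$. Under the hypothesis of (ii), a Chernoff bound gives $|p_i-z_i|\le2^{-r}/(\pi J)$ for all $i$. Hence $\|U(p)-U(z)\|\le\sum_i\pi|p_i-z_i|\le2^{-r}$.

For (i), defer all measurements to obtain a unitary circuit $W_i$ on a work register with
\[
\bra{0\cdots0}W_i^\dagger\Pi W_i\ket{0\cdots0}=p_i ,
\]
where $\Pi$ projects the first work qubit onto $\ket1$. For any Hermitian unitary $Z$, the projector $(I-Z)/2$ is block-encoded by the circuit that applies $\mathsf H$ to a fresh control qubit, then controlled-$Z$, and then $\mathsf H$ and NOT to the control. This gives block-encodings of $\Pi$ and of $\Pi_i$. Conjugating the first by $W_i$ and treating the entire work register as ancilla gives a block-encoding of the scalar $p_i$. Its tensor product with the second block-encodes $p_i\Pi_i$ exactly. Now apply Fact~\ref{fact:sim} to each factor of $U(p)$, with error $2^{-j}/J$.
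\end{proof}

\subsection{Win-Win Argument}

All of our lower bounds follow from one statement about a single distinguisher at a single length.

\begin{theorem}\label{thm:winwin}
There are a constant $c$, a polynomial-time computable function $T(x)$, and a sequence of pure states $(\ket{\psi_x})$ with the following properties. For nonempty $x$, the state $\ket{\psi_x}$ has at most $|x|$ qubits, and a circuit preparing it to error $2^{-j}$ can be printed in time $(|x|+T(x)+j)^c$.

Moreover, let $N\ge c$ and $n,h,T$ be integers with
\[
2\le n\le N\le h\le T\le2^N\qquad\text{and}\qquad h\le2^{N/2},
\]
and let $\calS$ be an $(N,T)$-distinguishable set of $n$-qubit states. Then there is an input $x$, with $|x|\ge N$ and $T(x)=T$, for which one of the following holds.
\begin{enumerate}[label=\rm(\alph*)]
\item $|x|\le cN$, and $\ket{\psi_x}$ is at distance more than $0.9$ from the output of every $h$-gate circuit.
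\item $|x|\le c\,h^2\log^2h/\log T$, and $\ket{\psi_x}$ is an $n$-qubit state at distance more than $1/(5T^2)$ from every state in $\calS$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The sequence.}
An input $x$ encodes a mode bit, the integer $N$ in unary, integers $n,h,T,\nu$ in binary, a program of length at most $N$, and a string $w$. Let $T(x)=T$, or $T(x)=1$ if $x$ does not parse. Call $x$ \emph{valid} if
\[
2\le n\le N\le h\le T\le2^N,\qquad\nu\le16T,\qquad k(h)\le\min(2^N,T^2),
\]
and the program prints within $T$ steps a circuit $D$ acting on at most $T$ copies of an $n$-qubit state. Validity can be checked in time $\poly(|x|+T(x))$. A valid input has length between $N$ and $O(N+|w|)$. For invalid $x$, put $\ket{\psi_x}=\ket0$.

For valid $x$, let $R$, $A$ and $V$ be computed from $(n,T,D,\nu)$ as in Lemma~\ref{lem:test}, and let $k=k(h)\le R$. Define a template and a circuit $B$ according to the mode.
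\begin{itemize}
\item In mode $0$, the template acts on $\log k\le N$ qubits. It lists a Hadamard gate on each qubit, followed by the $k$ reflections $I-2\ket u\!\bra u$. The circuit $B$ outputs $1$ for each Hadamard gate. For the reflection indexed by $u$, it outputs the majority of $O(\log k)$ runs of $\Decide$ on $A$ and the encoding of $(h,u)$.
\item In mode $1$, the template acts on $n$ qubits and has $R$ blocks. Each block lists all $\mathsf H$, $\mathsf T$ and CNOT gates on these qubits. The circuit $B$ computes $y=\Find(A,k,w)$ and then $V(y)$. In the $i$th block it selects the $i$th gate of $V(y)$, if there is one, and nothing else.
\end{itemize}
Let $U_x$ be the unitary of Lemma~\ref{lem:total} with $r=\lceil\log(20T^2)\rceil$, and set $\ket{\psi_x}=U_x\ket{0\cdots0}$. The template and $B$ can be printed in time $\poly(|x|+T)$. The claimed preparation time follows from Lemma~\ref{lem:total}(i).

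\emph{Hardness.}
Given $N,n,h,T$ and $\calS$, use the program that witnesses distinguishability and the value of $\nu$ provided by Lemma~\ref{lem:test}. For large $c$ we have $k(h)\le h^2$, so the resulting inputs are valid. Apply Theorem~\ref{thm:dichotomy} to $L$, $A$ and $k$.

In case (i), take mode $0$ and empty $w$. With probability at least $2/3$, the circuit $B$ selects the gates that prepare $\ket{f_h}$. By Lemma~\ref{lem:total}(ii), $\ket{\psi_x}$ is within $1/(20T^2)<0.05$ of $\ket{f_h}$. Lemma~\ref{lem:diag} gives (a).

In case (ii), take mode $1$ and the string $w$ provided there. Then $\ket{\psi_x}$ is within $1/(20T^2)$ of $V(y)\ket{0^n}$ for a typical $y$. By Lemma~\ref{lem:test}, its distance from each state of $\calS$ exceeds $\frac1{4T^2}-\frac1{20T^2}=\frac1{5T^2}$. Finally, $\log R=\Theta(\log T)$ and $\log T\le N\le h$, so
\[
|x|=O\bigl(N+k^2/\log R+\log R\bigr)=O\bigl(h^2\log^2h/\log T\bigr).\qedhere
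\]
\end{proof}

A \emph{time bound} is a nondecreasing time-constructible function $t$ with $N\le t(N)\le2^N$ for all large $N$. Let $\Psi^t$ be the sequence whose state on input $x$ is $\ket{\psi_x}$ if $T(x)\le t(|x|)$, and $\ket0$ otherwise. If $t$ is superpolynomial, then $\Psi^t\in\sTIME[t^c]_{\exp}$. If $t$ is a polynomial, then $\Psi^t\in\sBQP_{\exp}$.

When Theorem~\ref{thm:winwin} is applied with $T=t(N)$, the input it produces has $t(|x|)\ge T$. So $\ket{\psi_x}$ occurs in $\Psi^t$, and $1/(5t(|x|)^2)\le1/(5T^2)$. We use both facts in each proof below.

\begin{theorem}[Formal statement of Theorem~\ref{thm:i-main}]\label{thm:main}
Let $t(N)=N^{\omega(1)}$ be a time bound and let $\fC$ be any circuit class. Suppose that for every $b$ there are infinitely many $N$ such that $\fC_n[N^b]$ is $(N,t(N))$-distinguishable for some $2\le n\le N$. Then
\[
\Psi^t\notin\mathsf{pureStateBQP/poly}_{0.9}\cap\sC_{1/(5t^2)} .
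\]
If $\fC$ is polynomially bounded, then $\Psi^t\notin\sC_{1/(5t^2)}$, and in particular
\[
\sTIME[t^c]_{\exp}\not\subset\sC_{\exp}.
\]
\end{theorem}

\begin{proof}
Suppose that $\Psi^t$ lies in both classes, with circuits of size at most $|x|^a$ for some integer $a\ge1$ and all long $x$. Put $b=3a(a+1)$ and take a large $N$ from the hypothesis. Apply Theorem~\ref{thm:winwin} with $h=N^{a+1}$, $T=t(N)$ and $\calS=\fC_n[N^b]$.

In case (a), $|x|^a\le(cN)^a\le h$, so $\ket{\psi_x}$ is within $0.9$ of the output of an $h$-gate circuit. In case (b), $|x|^a\le h^{3a}=N^b$, so $\ket{\psi_x}$ is within $1/(5T^2)$ of a state of $\calS$. Each is a contradiction.

If $\fC$ is polynomially bounded, the triangle inequality gives $\sC_{1/(5t^2)}\subseteq\mathsf{pureStateBQP/poly}_{0.9}$. The last statement follows because $t(N)\le2^N$ implies $\sC_{\exp}\subseteq\sC_{1/(5t^2)}$.
\end{proof}

\begin{corollary}[Formal statement of Theorem~\ref{thm:i-exp}]\label{cor:exp}
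Let $\fC$ be polynomially bounded. Suppose that for every $\eps>0$ there is $b\ge1/\eps$ such that $\fC[s]$, with $s=n^b$, is distinguishable at cost $2^{s^\eps}$. Then for every $\gamma>0$,
\[
\sTIME\bigl[2^{n^\gamma}\bigr]_{\exp}\not\subset\sC_{\exp}.
\]
The hypothesis holds if, for some constant $d$ and every $b$, the class $\fC[n^b]$ is distinguishable at cost $2^{O(n^d)}$. It also holds if every $\fC[n^b]$ has a learner as in Lemma~\ref{lem:swap} with time $2^{O(n^d)}$ and fidelity gain $2^{-O(n^d)}$.
\end{corollary}

\begin{proof}
Fix an integer $j>1/\gamma$ and let $t(N)=\max(N,2^{\lceil N^{1/j}\rceil})$, so that $t^c=O(2^{N^\gamma})$. Given an exponent $B\ge1$, take $\eps=1/(2jB)$ and the corresponding $b$. For each large $n$ at which the distinguisher works, put $N=\lfloor n^{b/B}\rfloor$. Then $n\le N$, $N^B\le n^b$ and $n^{\eps b}\le N^{1/j}$. So $\fC_n[N^B]$ is $(N,t(N))$-distinguishable, and Theorem~\ref{thm:main} applies. For the last two claims, take $b\ge(d+1)/\eps$ and use Lemma~\ref{lem:swap}.
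\end{proof}

\begin{corollary}[Formal statement of Theorem~\ref{thm:i-poly}]\label{cor:poly}
Let $\fC$ be polynomially bounded. Suppose that every $\fC[n^b]$ is distinguishable at polynomial cost, where the polynomial may depend on $b$. Then:
\begin{enumerate}[label=\rm(\roman*)]
\item $\sTIME[t^c]_{\exp}\not\subset\sC_{\exp}$ for every superpolynomial time bound $t$;
\item for every integer $\alpha\ge1$ there is a polynomial $t$ such that the sequence $\Psi^t\in\sBQP_{\exp}$, whose states have at most $|x|$ qubits, is not in $\sC[n^\alpha]_{1/(5t^2)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:main} with $N=n$. For (ii), let $a$ be an integer exponent for which $\fC$ is polynomially bounded. Put $h=N^{a\alpha+1}$ and $b=3\alpha(a\alpha+1)+1$. Choose a polynomial time bound $t\ge h$ such that $\fC[n^b]$ is distinguishable at cost $t$.

Suppose that $\Psi^t\in\sC[n^\alpha]_{1/(5t^2)}$. Apply Theorem~\ref{thm:winwin} to $\calS=\fC_n[n^b]$ with $T=t(N)$, at a large $N=n$ where the distinguisher works. In case (a), the state is within $0.9$ of the output of a circuit with $O(N^{a\alpha})\le h$ gates. In case (b), it is within $1/(5T^2)$ of a $\fC$ state of size $O(h^{3\alpha})\le n^b$. Each is a contradiction.
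\end{proof}

\begin{remark}\label{rem:bqp}
The conclusion suggested as an example in \cite[Section 1.3]{CLS24} is $\sBQP_{\exp}\not\subset\sC_{\exp}$. If a single polynomial bounds the cost for all $b$, this follows from Lemma~\ref{lem:test} alone: let the input $x$ be the description of $V(y)$ for a typical $y$.

If the polynomial may depend on $b$, proving that conclusion for every polynomially bounded class would show $\mathsf{BQP}\ne\mathsf{PSPACE}$. To see this, let $\fC_n[s]$ contain those outputs of $\{\mathsf H,\mathsf T,\mathrm{CNOT}\}$ circuits of size $s$ whose purity is at least $0.9$. Then $\sBQP_{\exp}\subseteq\sC_{\exp}$. If $\mathsf{BQP}=\mathsf{PSPACE}$, Kretschmer's attack \cite{Kre21} distinguishes $\fC[n^b]$ at polynomial cost. Indeed, polynomially many classical shadows of $\rho$ estimate $\mathrm{tr}(\rho\sigma)$ to within $0.1$ for all $\sigma\in\fC_n[n^b]$ \cite{HKP20}, and polynomial space suffices to check whether some estimate exceeds $1/2$. With high probability one does if $\rho$ is in the class, and by concentration of measure none does if $\rho$ is Haar random.
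\end{remark}

\begin{corollary}[Formal statement of Theorem~\ref{thm:i-fine}]\label{cor:fine}
Let $\fC$ be linearly bounded and let $\alpha\ge1$. Suppose that $\fC[s]$ is distinguishable at cost $2^u$, where $u(n)\ge n$ is an integer and
\[
s=\omega\Bigl(\bigl(u^{2\alpha-1}\log^2u\bigr)^\alpha\Bigr).
\]
Then, for $t(N)=2^N$, the sequence $\Psi^t\in\sBQE_{\exp}$ is not in $\sC[n^\alpha]_{2^{-3n}}$.

One may take $\alpha=1$ if $u=o(s/\log^2s)$. If $u\le s^{1-\eps}$, one may take any $\alpha\ge1$ with $\alpha(2\alpha-1)<1/(1-\eps)$.
\end{corollary}

\begin{proof}
Suppose that size $M|x|^\alpha$ suffices, for a constant $M$ and all long $x$. Take a large $n$ at which the distinguisher works. Apply Theorem~\ref{thm:winwin} to $\calS=\fC_n[s(n)]$ with $N=u(n)$, $T=2^N$ and $h=\lceil M'N^\alpha\rceil$. Since $\fC$ is linearly bounded, a large enough constant $M'$ rules out case (a). In case (b) we have $|x|=O(N^{2\alpha-1}\log^2N)$, so $M|x|^\alpha\le s(n)$. As $2^{-3|x|}\le1/(5T^2)$, this case is impossible too.
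\end{proof}

\appendix

\section{Adaptive Distinguishers and Circuit Lower Bounds for Unitary Synthesis}\label{app:unitary}

Now let $\fC_n[s]$ be a set of $n$-qubit unitaries. Call $\fC$ polynomially or linearly bounded if the states $U\ket{0^n}$, for $U\in\fC_n[s]$, form a class with that property. Define the $\mathsf{pureUnitary}$ classes like the $\mathsf{pureState}$ classes, with $d_\Diamond$ in place of $\dtr$. In Definition~\ref{def:dist}, let $D$ be an oracle circuit that makes at most $T$ calls to $U$ and $U^\dagger$, in any order and with arbitrary computation in between, and take the average over Haar random $U$.

\begin{theorem}
With these definitions, Theorem~\ref{thm:main} for polynomially bounded classes, and the statements about distinguishers in Corollaries~\ref{cor:exp}, \ref{cor:poly} and~\ref{cor:fine}, hold with unitaries in place of states. In particular, suppose that $\fC$ is polynomially bounded and that, for some $d$, every $\fC[n^b]$ is distinguishable at cost $2^{n^d}$. Then for every $\gamma>0$,
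\[
\mathsf{pureUnitaryBQTIME}\bigl[2^{n^\gamma}\bigr]_{\exp}\not\subset\mathsf{pureUnitary}\fC_{\exp}.
\]
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:test} used two properties of acceptance probabilities, and both hold for oracle circuits.

The first is continuity. Since $d_\Diamond(U^\dagger,V^\dagger)=d_\Diamond(U,V)$, replacing the queries one at a time gives
\[
|p_D(U)-p_D(V)|\le T\,d_\Diamond(U,V)\le T\|U-V\|.
\]
In particular, Lemma~\ref{lem:level} applies to $p_D$.

The second is the expansion in monomials. Suppose that $D'$ makes $m'$ queries, and defer its measurements. Expand each query as $\sum_{u,v}U_{uv}\ket u\!\bra v$ or as $\sum_{u,v}\overline{U_{uv}}\ket v\!\bra u$. In the acceptance probability, each query of either kind contributes one entry of $U$ and one conjugate entry. So this probability is a sum of $2^{4nm'}$ monomials as in Fact~\ref{fact:design}. Each coefficient is an inner product of vectors of norm at most $1$. It therefore suffices to take $j=4nm'+\lceil\log(8/\eta)\rceil$.

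The rest of that proof is unchanged. It shows that $d_\Diamond(V(y),U)>1/(4T^2)$ for every typical $y$ and every $U\in\calS$.

The proof of Theorem~\ref{thm:winwin} already constructs unitaries $U_x$, and Lemma~\ref{lem:total} implements them in $d_\Diamond$. In case (a), the state $U_x\ket{0\cdots0}$ is more than $0.9$ from the output of every $h$-gate circuit. In case (b), $\|U_x-V(y)\|\le1/(20T^2)$, so $U_x$ is more than $1/(5T^2)$ from every member of $\calS$. Finally, $\dtr(U\ket{0\cdots0},V\ket{0\cdots0})\le d_\Diamond(U,V)$, so boundedness of $\fC$ excludes case (a) exactly as before. The remaining proofs apply without change.
\end{proof}

\end{document}
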